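# Work-Efficient Speculative Sampling for Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling simulates a Markov chain exactly in fewer sequential steps, at the price of parallel evaluations that are often discarded. We determine, up to logarithmic factors, the speed-up available for Langevin diffusions when every evaluation is paid for. For a convex $L$-smooth energy and any stepsize up to $1/L$, we sample the whole $K$-step trajectory of the unadjusted Langevin algorithm exactly, in $\tilde O(\sqrt K)$ rounds and with $\tilde O(K)$ gradient evaluations in total. The remaining arithmetic costs $\tilde O(Kd)$ in dimension $d$. The speed-up is therefore nearly linear in the number of processors, up to $\sqrt K$ processors. The draft model needs no training. It refreshes each gradient only polylogarithmically many times, along a dyadic tree of rounds. The method extends to time-dependent and weakly convex energies. In high dimension, we show that its number of rounds is optimal up to a constant. We also show that, for time-dependent energies, even a twofold speed-up requires $\Omega(K\log d/\log K)$ evaluations.

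## 1. Motivation

De Bortoli et al. (2025) extended speculative sampling to Markov chains with Gaussian transitions, including the unadjusted Langevin algorithm (ULA). A cheap draft model proposes several future states, and one parallel call to the target verifies them. A reflection coupling makes the output exact. On a Langevin example, they halve the number of sequential calls.

Two questions remain. The first is how large a lossless speed-up can be. The second, raised in their discussion, is what it costs. They count a batched call as one evaluation whatever its size, but this is only realistic when hardware would otherwise be idle. Picard iteration has the same drawback, since it re-evaluates a whole window in every round (Shih et al., 2023). Its guarantees also need a number of rounds at least linear in $LT$, where $T$ is the simulated time (Anari et al., 2024; Zhou and Sugiyama, 2025). At stepsize $1/L$, we have $LT=K$, so these guarantees give no speed-up.

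We study rounds and total work together. Our contributions are as follows, with proofs in the Supplementary Material.

- We construct a draft model that solves $K$ steps of a convex gradient recursion to high accuracy in $\tilde O(\sqrt K)$ rounds, while querying each step only polylogarithmically many times (Theorem 3.1). Its arithmetic cost is also nearly linear (Proposition 3.2).
- Combining this draft with reflection coupling gives an exact sampler for ULA with nearly the total cost of sequential simulation (Theorem 4.1).
- We prove a trade-off between rounds and evaluations, and a sharp lower bound on rounds (Theorem 4.2). These determine the best lossless speed-up for a given number of processors, up to a factor $O(\log^3K)$ (Corollary 4.3).

## 2. Speculative Sampling for Langevin Diffusions

The target is the chain on $\mathbb R^d$ started at a given $X_0$ and defined by
$$X_{k+1}=m_k^q(X_k)+\sigma W_k,\qquad m_k^q(x)=x-\gamma\nabla E_k(x),\qquad 0\le k<K. \tag{1}$$
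Here $\sigma=\sqrt{2\gamma}$ and the $W_k$ are i.i.d. $\mathcal N(0,\mathrm{Id})$. We write $T=K\gamma$. ULA is the case $E_k=E$. Time-dependent energies cover annealing, and stochastic gradient Langevin dynamics with minibatches drawn in advance.

**Assumption 2.1.** The $E_k$ are $C^2$. For known constants $0\le\ell\le L$ and $G$, and for all $k<K$,
$$-\ell\,\mathrm{Id}\preceq\nabla^2E_k\preceq L\,\mathrm{Id},\qquad \gamma L\le1,\qquad \mathbb E\|\nabla E_k(X_k)\|^2\le G^2 .$$

The constant $G$ enters our bounds only through
$$\lambda=\log\big(K(3+\sqrt\gamma\,G)\big).$$
If $E_k=E$ is bounded below, smoothness gives $\mathbb E[E(X_{k+1})]\le\mathbb E[E(X_k)]+\gamma Ld$ and $\|\nabla E\|^2\le2L(E-\inf E)$. We may then take $\gamma G^2=2(E(X_0)-\inf E+Kd)$. The notation $\tilde O$ hides powers of $\lambda$.

A *round* is a batch of gradient evaluations whose arguments depend only on the answers from earlier rounds. Each element of a batch counts as one *evaluation*. Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

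Verification uses the following result of Bou-Rabee et al. (2020), in the form given by De Bortoli et al. (2025).

**Proposition 2.2 (Reflection coupling).** *Let $\tilde Y=m^p+\sigma Z$ with $Z\sim\mathcal N(0,\mathrm{Id})$, and let $\Delta=(m^p-m^q)/\sigma$. With probability $\min(1,e^{-\langle Z,\Delta\rangle-\|\Delta\|^2/2})$, accept and set $Y=\tilde Y$. Otherwise set $Y=m^q+\sigma(Z-2\langle Z,\Delta\rangle\Delta/\|\Delta\|^2)$. Then $Y\sim\mathcal N(m^q,\sigma^2\mathrm{Id})$. The rejection probability is $2\Phi(\|\Delta\|/2)-1\le\|\Delta\|$, where $\Phi$ is the standard normal c.d.f.*

A draft must therefore be accurate at the scale of the noise in one coordinate. The frozen draft of De Bortoli et al. reuses the first gradient of the window. For $E(x)=L\|x\|^2/2$, it already has $\|\Delta\|\gtrsim\gamma L\sqrt d$ at its second step. At a fixed stepsize, its speed-up remains bounded as $d$ grows.

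## 3. A Work-Efficient Draft Model

Once the noise has been drawn, drafting amounts to solving
$$x_{k+1}=x_k-\nabla f_k(x_k)+\zeta_k,\qquad 0\le k<n, \tag{2}$$
where $x_0$ and the $\zeta_k$ are known. We assume that each $f_k$ is convex with an $h$-Lipschitz gradient, where $0<h\le1$. Section 3.3 reduces (1) to this case.

### 3.1. The Cost of Full Sweeps

As an equation for the whole trajectory, (2) combines a known linear operator with the gradient of $\sum_kf_k(x_k)$. Accelerated methods for equations of this type (Chen et al., 2017) suggest that about $\sqrt n$ iterations should suffice. However, each iteration sweeps over all $n$ steps. The total work is then $n^{3/2}$, and windows of $M$ steps on $M$ processors yield a speed-up of only $\sqrt M$.

Linear work allows each step to be queried in only about one round out of $\sqrt n$. In all other rounds we must use stale information, whose errors propagate to every later step. Three observations make this possible.

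1. The recursion is causal. Random decisions about when to query step $k$ can be made independent of all the query points at step $k$.
2. If gradient differences are subsampled along a dyadic tree of rounds, the variance is a sum of squared differences over the edges of that tree.
3. If each query point is pulled towards its parent in the tree, convexity produces a negative term of the same form, which absorbs the variance.

### 3.2. Drafting along a Dyadic Tree

Fix $N=2^J\ge64$ and set
$$A=\frac N4,\qquad a=\frac{A}{2(J+1)},\qquad m=\Big\lfloor\frac{A}{12h}\Big\rfloor .$$
Divide the steps into consecutive *blocks* of length $m$, the last possibly shorter. The first step of a block is its *head*.

For $1\le t\le N$, let $w(t)$ be the largest power of two dividing $t$. The *parent* of $t$ is $t^-=t-w(t)$. Define
$$c_t=\#\{1\le s\le N:\ s^-<t\le s\},\qquad a_t=A-ac_t,\qquad \pi_t=\min\Big(1,\frac{5h\,w(t)}a\Big).$$
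For each value of $w(s)$, the intervals $(s^-,s]$ are disjoint. Hence $c_t\le J+1$ and $a_t\ge A/2$.

The algorithm maintains estimates $z_k^t$ of the states, query points $y_k^t$, and gradient estimates $\hat g_k^t$.

> **Algorithm 1: One epoch of drafting**
>
> **Require:** $y_k^0$ for every step, and $z_k^0$ for every head.
>
> **(Par.)** Set $\hat g_k^0=\nabla f_k(y_k^0)$. If $k$ is not a head, set $z_k^0=z_{k-1}^0-\hat g_{k-1}^0+\zeta_{k-1}$. Set $z_k^{-1}=z_k^0$ for all $k$.
>
> **For** $t=1,\dots,N$:
>
> 1. Define $y_k^t$ by the linear equation
> $$y_k^t+a(y_k^t-y_k^{t^-})+a_t(y_k^t-y_k^{t-1})=2z_k^{t-1}-z_k^{t-2}. \tag{3}$$
> 2. **(Par.)** Draw independent coins $B_k^t\sim\mathrm{Ber}(\pi_t)$. Evaluating gradients only where $B_k^t=1$, set
> $$\hat g_k^t=\hat g_k^{t^-}+\frac{B_k^t}{\pi_t}\big(\nabla f_k(y_k^t)-\nabla f_k(y_k^{t^-})\big). \tag{4}$$
> 3. Starting from $v_0^t=x_0$, solve the linear recursion
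> $$z_k^t=\begin{cases}\frac12(v_k^t+z_k^{t-1})&\text{if }k\text{ is a head},\\ v_k^t&\text{otherwise},\end{cases}\qquad v_{k+1}^t=z_k^t-\hat g_k^t+\zeta_k. \tag{5}$$
>
> **Return** $\frac1N\sum_{t=1}^Ny_k^t$ for every step, and $\frac1N\sum_{t=1}^Nz_k^t$ for every head.

**Theorem 3.1 (Accuracy and cost of drafting).** *Start from $y_k^0=y_k^{\rm init}$ at every step and $z_k^0=y_k^{\rm init}$ at every head. Run $r$ epochs, each from the output of the previous one, and let $(y_k)$ be the final output. Then*
$$\sum_{k<n}\mathbb E\|\nabla f_k(y_k)-\nabla f_k(x_k)\|^2\le2^{1-r}\,e^{384hn/N^2}\sum_{k<n}\|y_k^{\rm init}-x_k\|^2. \tag{6}$$
*An epoch takes $N+1$ rounds and at most $n\big(1+40h(J+1)(J+2)\big)$ evaluations in expectation. Moreover, $y_k$ depends only on the coins, $x_0$, $(y_j^{\rm init})_{j\le k}$ and $(\zeta_j)_{j<k}$.*

Carrying out (3) and (5) literally would cost $nd$ operations per round. Most of these vectors never need to be formed.

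**Proposition 3.2 (Arithmetic cost).** *Apart from gradient evaluations, an epoch can be implemented with $O(d(n+N)\,\mathrm{polylog}(n+N))$ expected operations and parallel depth $O(N\,\mathrm{polylog}(n+N))$.*

The draft trajectory is
$$\tilde x_0=x_0,\qquad \tilde x_{k+1}=\tilde x_k-\nabla f_k(y_k)+\zeta_k. \tag{7}$$
By (6), taking $r\asymp\log(n/\varepsilon)$ and $N\asymp1+\sqrt{hn/r}$ reduces the error of the initial guess by a factor $\varepsilon$. This also applies without noise. Since a proximal map is a unit gradient step on a Moreau envelope, any composition of $n$ proximal maps or convex projections can be evaluated in this way. Up to logarithms, this takes $\sqrt n$ rounds and $n$ evaluations.

### 3.3. Drafting and Verification

Set
$$b=1+\gamma\ell,\qquad h=\frac{\gamma(L+\ell)}b\le\min(1,2\gamma L),\qquad n=\min\Big(K,\Big\lceil\frac\lambda{\gamma\ell}\Big\rceil\Big),$$
with $n=K$ if $\ell=0$. Let $r=\lceil21\lambda\rceil$. Let $N$ be the smallest power of two such that $N\ge64$ and $N^2\ge192hn/\lambda$.

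We process the chain in windows of $n$ steps, the last possibly shorter. Within a window, shift indices so that it starts at step $0$, and define
$$f_k(x)=b^{-2k-1}\gamma\Big(E_k(b^kx)+\frac\ell2\|b^kx\|^2\Big),\qquad \zeta_k=b^{-k-1}\sigma W_k. \tag{8}$$
Then $f_k$ is convex with an $h$-Lipschitz gradient, and
$$m_k^q(b^kx)=b^{k+1}(x-\nabla f_k(x)).$$
Thus (1) becomes (2) under the change of variables $X_k=b^kx_k$.

> **Algorithm 2: Work-efficient speculative sampling**
>
> Start at $X_0$. For each window, with current state $Y_0$:
>
> 1. Draw $W_0,\dots,W_{n-1}$. Set $x_0=Y_0$ and $y_k^{\rm init}=b^{-k}(Y_0+\sigma\sum_{j<k}W_j)$.
> 2. Run $r$ epochs of Algorithm 1 on (8).
> 3. **(Par.)** Compute (7). Set $\tilde Y_k=b^k\tilde x_k$ and $m_k^p=b^{k+1}(\tilde x_k-\nabla f_k(y_k))$, so that $\tilde Y_{k+1}=m_k^p+\sigma W_k$.
> 4. **(Par.)** Compute all the means $m_k^q(\tilde Y_k)$. Apply Proposition 2.2 at each step, with independent uniform variables.
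> 5. Keep the draft until the first rejection. If there is one, keep the reflected state and finish the window **(Seq.)** using (1) with fresh noise.

## 4. Theoretical analysis

### 4.1. Complexity analysis

**Theorem 4.1 (Exact sampling with nearly linear work).** *The output of Algorithm 2 has exactly the law of $(X_0,\dots,X_K)$. Under Assumption 2.1, its expected costs are*
$$\begin{aligned}
\text{rounds:}\quad&O\big(\sqrt{LT(\ell T+\lambda)}+\lambda\big),\\
\text{evaluations:}\quad&O\big(\lambda K\,(1+\gamma L\log^2(2+LT))\big),\\
\text{other operations:}\quad&O\big(\lambda Kd\,\mathrm{polylog}(2+K)\big).
\end{aligned}$$
*The parallel depth of the other operations is at most $\mathrm{polylog}(2+Kd)$ times the number of rounds. All implicit constants are universal.*

Several consequences follow.

- A round with $Q$ evaluations can be split into $\lceil Q/M\rceil$ rounds with at most $M$ evaluations each. For convex energies, $M$ processors therefore need $\tilde O(K/M+\sqrt{LT})$ rounds.
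- Every guarantee for the law of ULA carries over unchanged.
- For non-convex energies, the rounds grow like $T\sqrt{L\ell}$, while the work remains nearly linear.
- Exactness does not rely on Assumption 2.1. Incorrect values of $L$, $\ell$ or $G$ affect only the cost.

### 4.2. Lower bounds on work and rounds

Let $\mathcal C$ be the class of energies satisfying Assumption 2.1 with $X_0=0$ and $\sqrt\gamma\,G=d^2$. For $K\le d$, this gives $\lambda=\Theta(\log d)$. The lower bounds allow arbitrary randomized algorithms, which receive both $E_k(x)$ and $\nabla E_k(x)$ from a query $(k,x)$. They apply even if only an approximate sample of the last state is required.

**Theorem 4.2 (Lower bounds).** *There are universal constants $c,C>0$ with the following property. Let $d\ge(CK)^{32}$. Suppose that an algorithm uses at most $R$ rounds and $Q\le\exp(d^{1/4})$ evaluations. Suppose also that, on every member of $\mathcal C$, its output is within total variation distance $1/2$ of $X_K$.*

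*(a) If $LT\ge1$, then*
$$Q\ge K+(D-1)(K-R),\qquad\text{where } D=\Big\lfloor\frac{\log d}{32\log(512K)}\Big\rfloor .$$
*This holds even for convex energies.*

*(b) If $LT\ge\log d$, then $R\ge c\sqrt{LT(\ell T+\log d)}$. This holds even for time-independent energies.*

Sequential simulation attains equality in (a), with $Q=R=K$. Once $R\le K/2$, part (a) forces an overhead of order $\log d/\log K$. Hence no algorithm achieves a twofold speed-up with $O(K)$ evaluations uniformly in the dimension. Part (b) shows that Algorithm 2 has the optimal number of rounds, even among algorithms that do far more work.

**Corollary 4.3 (Optimal lossless speed-up).** *Let $d\ge(CK)^{32}$, $LT\ge\log d$ and $1\le M\le\exp(d^{1/5})$. Consider exact samplers for $\mathcal C$ that make at most $M$ evaluations per round. Up to a factor $O(\log^3K)$, their smallest worst-case expected number of rounds is*
$$\min\Big\{K,\ \frac{K\log d}M+\sqrt{LT(\ell T+\log d)}\Big\}.$$

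## 5. Related works

**Speculative sampling.** We use the verification step of De Bortoli et al. (2025) unchanged. Soen et al. (2026) study block verification. Kosmala et al. (2026) extend the approach to second-order Langevin dynamics and report speed-ups of 3 to 9. Hu et al. (2025) and Anari et al. (2025) prove polynomial speed-ups for denoising diffusions. Their analyses use the fact that the drift is a posterior mean, which is not available for a general energy.

**Parallel simulation.** Anari et al. (2024) and Zhou and Sugiyama (2025) apply Picard iteration on time slices of length $O(1/L)$. Grazzi and Zanella (2025) parallelize gradient-free Metropolis chains, and Araújo et al. (2026) apply multigrid in time to gradient descent. Dogariu (2026) proves an $\Omega(\log d)$ round lower bound for sampling a well-conditioned target, rather than a prescribed chain.

Acceleration of Picard iteration for linear problems was studied by Lubich (1992). For a fixed quadratic energy, a square-root saving follows from polynomial approximation of $x^K$ (Sachdeva and Vishnoi, 2014). We know of no earlier method with nearly linear work and $\tilde O(\sqrt K)$ rounds for general smooth convex energies.

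**Origins of the techniques.** The extrapolation in (3) follows the primal–dual view of Nesterov's method (Lan and Zhou, 2018). Pulling a query towards a snapshot to control variance is the negative momentum of Allen-Zhu (2018). Here it is applied at all dyadic scales, with weights forming a multiplier of Zames–Falb type (Zames and Falb, 1968; Lessard et al., 2016). The estimator (4) is a randomized multilevel estimator (Rhee and Glynn, 2015) on a Fenwick tree (Fenwick, 1994).

Hiding coordinates by a random rotation is standard in oracle lower bounds (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2019; Carmon et al., 2020). The path construction for Theorem 4.2(b) adapts that method. Part (a) combines it with a tree of dependencies and a counting argument.

## 6. Discussion

Langevin trajectories with convex energies can be parallelized exactly, to their optimal depth, at nearly their sequential cost.

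The results have limitations. They are theoretical, the constants are not optimized, and we have run no experiments. A factor $O(\log^3K)$ remains between the upper and lower bounds on work. The lower bounds require high dimension, and the one on work uses time-dependent energies. Finally, the square-root saving needs a gradient drift with $\ell\ll L$. For denoising diffusions on multimodal data, $\ell$ may be comparable to $L$, and a learned score need not be a gradient.

## Organization of the Supplementary Material

Appendix A proves Theorems 3.1 and 4.1. Appendix B gives the implementation behind Proposition 3.2. Appendix C proves Theorem 4.2 and Corollary 4.3.

## A. Proofs of the Main Results

### A.1. Proof of Theorem 3.1

Throughout this subsection, $x_0$, the $\zeta_k$ and the initial guess are fixed. Expectations are over the coins, and sums over $t$ run from $1$ to $N$ unless otherwise indicated.

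Define
$$\varphi_k(y)=f_k(y)-f_k(x_k)-\langle\nabla f_k(x_k),y-x_k\rangle .$$
This function is convex, has an $h$-Lipschitz gradient, and attains its minimum $0$ at $x_k$. By Nesterov (2004, Theorem 2.1.5), for all $y,y'$,
$$2\langle\nabla\varphi_k(y),y-y'\rangle\ge2\varphi_k(y)-2\varphi_k(y')+h^{-1}\|\nabla\varphi_k(y)-\nabla\varphi_k(y')\|^2. \tag{9}$$
We also have $h^{-1}\|\nabla\varphi_k(y)\|^2\le2\varphi_k(y)\le h\|y-x_k\|^2$.

Consider one epoch, and write
$$g_k^t=\nabla\varphi_k(y_k^t),\qquad \varepsilon_k^t=\hat g_k^t-\nabla f_k(y_k^t),\qquad e_k^t=z_k^t-x_k,\qquad \Delta_k^t=z_k^t-z_k^{t-1}.$$
Note that $\varepsilon_k^0=\Delta_k^0=0$. Set
$$\begin{aligned}
V_k&=\textstyle\sum_t\mathbb E\|v_k^t-x_k\|^2,& Z_k&=\textstyle\sum_t\mathbb E\|e_k^t\|^2,& \Psi_k&=\textstyle\sum_t\mathbb E\varphi_k(y_k^t),\\
\Theta_k&=\textstyle\sum_t\mathbb E\|\Delta_k^t\|^2,& \Gamma_k&=\textstyle\sum_t\mathbb E\|g_k^t-g_k^{t-1}\|^2,& \Xi_k&=\textstyle\sum_t\mathbb E\|\varepsilon_k^t\|^2 .
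\end{aligned}$$

Let $\mathcal G_k$ be generated by the input of the epoch and its coins at steps $j<k$. By (3)–(5) and induction on $k$, the entire sequences $(v_k^t)_t$, $(z_k^t)_t$ and $(y_k^t)_t$ are $\mathcal G_k$-measurable. The same induction, repeated over epochs, proves the last assertion of the theorem.

**Lemma A.1 (Variance).** *We have $\mathbb E[\varepsilon_k^t\mid\mathcal G_k]=0$ and*
$$5\,\Xi_k\le\frac ah\sum_t\mathbb E\|g_k^t-g_k^{t^-}\|^2 .$$

*Proof.* Unrolling (4) gives
$$\varepsilon_k^t=\sum_{s\ge1:\ s\le t<s+w(s)}\Big(\frac{B_k^s}{\pi_s}-1\Big)(g_k^s-g_k^{s^-}),$$
since the indices in this sum are $t$ and its nonzero ancestors. Given $\mathcal G_k$, the differences $g_k^s-g_k^{s^-}$ are fixed and the coins are independent. The conditional mean is therefore zero. Each $s$ contributes to at most $w(s)$ values of $t$, so
$$\Xi_k\le\sum_sw(s)(\pi_s^{-1}-1)\,\mathbb E\|g_k^s-g_k^{s^-}\|^2 .$$
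Finally, $w(s)(\pi_s^{-1}-1)\le a/(5h)$. ∎

**Lemma A.2 (One step).** *We have*
$$V_{k+1}+2\Psi_k+4\,\Xi_k+\frac A{4h}\Gamma_k\le Z_k+2A\,\mathbb E\varphi_k(y_k^0)+\frac{4h}A\Theta_k .$$

*Proof.* We omit the subscript $k$ on vectors and on $\varphi$. By (2) and (5), $v_{k+1}^t-x_{k+1}=e^t-g^t-\varepsilon^t$. Lemma A.1 then gives
$$V_{k+1}=Z_k+\Xi_k-\sum_t\mathbb E\big[2\langle g^t,e^t\rangle-\|g^t\|^2\big]. \tag{10}$$
Equation (3) can be rewritten as
$$e^t=(y^t-x)+a(y^t-y^{t^-})+a_t(y^t-y^{t-1})+(\Delta^t-\Delta^{t-1}).$$
Take the inner product with $2g^t$ and apply (9) to the first three terms. The function values from the second and third terms telescope. Indeed, by the definitions of $c_t$ and $a_t$, any real sequence $(u_t)$ satisfies
$$\sum_t\big[a(u_t-u_{t^-})+a_t(u_t-u_{t-1})\big]=\sum_t(ac_t+a_t)(u_t-u_{t-1})=A(u_N-u_0).$$
Using $h\le1$ and $a_t\ge A/2$, we obtain
$$\begin{aligned}
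\sum_t\big[2\langle g^t,e^t\rangle-\|g^t\|^2\big]\ge{}&2\sum_t\varphi(y^t)+2A\varphi(y^N)-2A\varphi(y^0)+\frac ah\sum_t\|g^t-g^{t^-}\|^2\\
&+\frac A{2h}\sum_t\|g^t-g^{t-1}\|^2+2\sum_t\langle g^t,\Delta^t-\Delta^{t-1}\rangle .
\end{aligned}$$
Summation by parts and Young's inequality bound the last term:
$$\begin{aligned}
2\sum_t\langle g^t,\Delta^t-\Delta^{t-1}\rangle&=2\langle g^N,\Delta^N\rangle-2\sum_{t=1}^{N-1}\langle g^{t+1}-g^t,\Delta^t\rangle\\
&\ge-\frac A{4h}\Big(\|g^N\|^2+\sum_t\|g^t-g^{t-1}\|^2\Big)-\frac{4h}A\sum_t\|\Delta^t\|^2 .
\end{aligned}$$
The term in $\|g^N\|^2$ is absorbed by $2A\varphi(y^N)\ge(A/h)\|g^N\|^2$. Take expectations, apply Lemma A.1 and substitute into (10). ∎

For the block $i\le k<i'$ with head $i$, define
$$S_i=\mathbb E\|e_i^0\|^2+2A\sum_{i\le k<i'}\mathbb E\varphi_k(y_k^0).$$

**Lemma A.3 (One block).** *We have*
$$Z_i\le V_i+S_i,\qquad V_{i'}+2\sum_{i\le k<i'}\Psi_k\le V_i+S_i .$$

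*Proof.* At the head, $v_i^t-x_i=e_i^t+\Delta_i^t$. Therefore
$$\|v_i^t-x_i\|^2=2\|e_i^t\|^2-\|e_i^{t-1}\|^2+2\|\Delta_i^t\|^2 .$$
Summing over $t$ gives
$$Z_i+2\Theta_i\le V_i+\mathbb E\|e_i^0\|^2, \tag{11}$$
which proves the first claim.

For $k$ in the block and every $t\ge0$,
$$z_k^t=z_i^t+\sum_{i\le j<k}(\zeta_j-\hat g_j^t). \tag{12}$$
Consequently, for $t\ge1$,
$$\Delta_k^t=\Delta_i^t-\sum_{i\le j<k}(g_j^t-g_j^{t-1})-\sum_{i\le j<k}(\varepsilon_j^t-\varepsilon_j^{t-1}).$$
The terms of the last sum are martingale differences in $j$, by Lemma A.1, and hence are orthogonal. Applying Cauchy–Schwarz to the other sum yields
$$\Theta_k\le3\Big(\Theta_i+m\sum_j\Gamma_j+4\sum_j\Xi_j\Big),$$
where $j$ ranges over the block. Since $12hm\le A$,
$$\frac{4h}A\sum_k\Theta_k\le\Theta_i+\frac A{12h}\sum_j\Gamma_j+4\sum_j\Xi_j .$$
Now sum Lemma A.2 over the block, using $Z_k=V_k$ away from the head. The terms in $\Gamma$ and $\Xi$ are absorbed by the left-hand side, leaving
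$$V_{i'}+2\sum_k\Psi_k\le Z_i+\Theta_i+2A\sum_k\mathbb E\varphi_k(y_k^0).$$
We conclude with (11). ∎

**Contraction over an epoch.** Let $S_i'$ be the analogue of $S_i$ for the output of the epoch. Jensen's inequality, Lemma A.3 and $N=4A$ give
$$S_i'\le\frac1N\Big(Z_i+2A\sum_k\Psi_k\Big)\le\frac14\Big[\Big(1+\frac1A\Big)(V_i+S_i)-V_{i'}\Big].$$
Set $\omega=A/(A+1)$. Multiply by $\omega^{1+i/m}$ and sum over the heads. The terms in $V$ telescope, and $V_0=0$. Thus
$$\sum_i\omega^{i/m}S_i'\le\frac1{4\omega}\sum_i\omega^{i/m}S_i\le\frac12\sum_i\omega^{i/m}S_i .$$
Before the first epoch, this weighted sum is at most $2A\sum_k\|y_k^{\rm init}-x_k\|^2$. Since $m\ge A/(24h)$, every weight is at least $e^{-n/(mA)}\ge e^{-384hn/N^2}$. After the last epoch, the unweighted sum is at least $(A/h)\sum_k\mathbb E\|\nabla\varphi_k(y_k)\|^2$. These bounds prove (6).

**Cost.** The points queried in round $t$ depend only on earlier rounds, by (3). Since $\sum_tw(t)=N(J+2)/2$ and $N/a=8(J+1)$, the expected number of evaluations at one step is at most
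$$1+2\sum_t\pi_t\le1+40h(J+1)(J+2).\qquad∎$$

### A.2. Proof of Theorem 4.1

**Exactness.** Fix a window. Let $\mathcal F_k$ be generated by all earlier windows, all drafting coins of this window, and the Gaussian and uniform variables attached to its steps $j<k$. By the last assertion of Theorem 3.1, $m_k^p$ and $\tilde Y_k$ are $\mathcal F_k$-measurable. So are $Y_k$ and the event that no rejection occurred at a step before $k$.

On this event, $Y_k=\tilde Y_k$ and $W_k$ is independent of $\mathcal F_k$. Proposition 2.2 shows that, given $\mathcal F_k$, the state $Y_{k+1}$ has law $\mathcal N(m_k^q(Y_k),\sigma^2\mathrm{Id})$. On the complementary event, the same holds by construction. The output therefore follows (1).

**Probability of rejection.** Let $(x_k)$ solve (2) in the window. By exactness of the previous windows, $X_k=b^kx_k$ is distributed as the corresponding part of the target chain. Since
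$$\|y_k^{\rm init}-x_k\|\le\gamma\sum_{j<k}\|\nabla E_j(X_j)\|,$$
we have $\sum_k\mathbb E\|y_k^{\rm init}-x_k\|^2\le n^3\gamma^2G^2$.

Put $g_k=\nabla f_k(y_k)-\nabla f_k(x_k)$. Then $\tilde x_k-x_k=-\sum_{j<k}g_j$. As $h\le1$,
$$\|m_k^p-m_k^q(\tilde Y_k)\|=b^{k+1}\|\nabla f_k(\tilde x_k)-\nabla f_k(y_k)\|\le b^n\sum_{j\le k}\|g_j\|.$$
By Proposition 2.2, Cauchy–Schwarz and (6), the probability of a rejection in the window is at most
$$\frac{b^nn^{3/2}}\sigma\Big(\sum_j\mathbb E\|g_j\|^2\Big)^{1/2}\le b^n\,n^3\sqrt\gamma\,G\;2^{-r/2}e^{192hn/N^2}.$$
Our choices give $b^n\le e^{2\lambda}$, $n^4\sqrt\gamma\,G\le e^{4\lambda}$ and $192hn/N^2\le\lambda$. The probability is therefore at most $e^{7\lambda}2^{-r/2}/n\le1/n$. Finishing a window sequentially costs at most one round and one evaluation in expectation.

**Total cost.** A window takes $r(N+1)+O(1)=O(\lambda+\sqrt{hn\lambda})$ expected rounds. There are at most $2K/n$ windows, and $1/n\le1/K+\gamma\ell/\lambda$. The expected number of rounds is thus
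$$O\Big(\frac{K\lambda}n+K\sqrt{\frac{h\lambda}n}\Big)=O\big(\lambda+\ell T+\sqrt{LT\lambda}+T\sqrt{L\ell}\big).$$
Since $\ell\le L$, this is the stated bound.

The bound on evaluations follows from Theorem 3.1, with $r=O(\lambda)$ and $J=O(\log(2+LT))$. The arithmetic bounds follow from Proposition 3.2 and $N=O(1+\sqrt n)$. The other operations of Algorithm 2 are prefix sums and inner products. ∎

## B. Detailed implementation of the draft model

We prove Proposition 3.2. Here "polylog" means a fixed power of $\log(n+N)$.

**Generating the coins.** For a fixed step and a fixed value of $w(t)$, the coins are identically distributed. We generate only their successes, by drawing geometric gaps. This takes $O(nJ)$ operations plus one per success, in depth $O(N)$. We then sort the successes by round.

By (4), a success at $(k,t)$ adds a fixed vector to $\hat g_k^s$ for $t\le s<t+w(t)$. It therefore creates at most two jumps in the sequence $(\hat g_k^s)_s$. The expected number of successes is $O(nJ^2)$.

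**A linear system with few states.** Let $\lfloor t\rfloor_j$ be the largest multiple of $2^j$ not exceeding $t$. For any step, collect the $J+4$ vectors
$$\mathbf s^t=\Big(z^t,\ z^{t-1},\ (y^{\lfloor t\rfloor_j})_{0\le j\le J},\ \sum_{s=1}^ty^s\Big).$$
If $w(t)=2^j$, then $t^-=\lfloor t-1\rfloor_j$. Hence both $y^{t^-}$ and $y^t$ can be computed from $\mathbf s^{t-1}$. Moreover, (3) implies
$$\mathbf s^t=\mathbf M_t\mathbf s^{t-1}+(z^t-z^{t-1},0,\dots,0), \tag{13}$$
where $\mathbf M_t$ is a matrix of scalars that does not depend on the step.

Precompute the products of the $\mathbf M_t$ over all dyadic intervals, in $O(NJ^3)$ operations. A copy of (13) can then be advanced over any interval on which its input is constant, in $O(dJ^3)$ operations and polylogarithmic depth.

**Superposition within a block.** By linearity and (12), the state $\mathbf s_k^t$ of a step in the block with head $i$ is the sum of three parts:

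1. a copy of (13) driven by $(z_i^t)_t$, with $y^0=0$;
2. a copy with constant input $\sum_{i\le j<k}\zeta_j$ and $y^0=y_k^0$;
3. the negative of a copy driven by $(\sum_{i\le j<k}\hat g_j^t)_t$, with $y^0=0$.

The first copy is shared by the block and updated in every round. The second is advanced only when needed.

For the third, build a balanced binary tree on the steps of the block. Each node stores a copy driven by the sum of $\hat g_j$ over its leaves, together with the time of its last update. A prefix of the block is a disjoint union of $O(\log n)$ nodes, and a jump of $\hat g_j$ affects $O(\log n)$ nodes. Reading $\mathbf s_k^t$ or applying a jump therefore costs $d\cdot\mathrm{polylog}$ operations.

**One round.** In round $t$, read $\mathbf s_k^{t-1}$ for each successful coin and evaluate the two required gradients. Record the resulting jumps, and apply all jumps due at time $t$. Updates to the same node are grouped by sorting and added in parallel.

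The root of each tree now gives the sum of $\hat g_j^t$ over its block. By (5), the values $z_i^t$ at successive heads satisfy an affine recursion with scalar coefficient $1/2$. A parallel prefix computation solves it with $O(d)$ operations per block and logarithmic depth.

There are at most $1+96hn/N$ blocks. Over the whole epoch, the block-level operations thus cost $d(N+n)\cdot\mathrm{polylog}$. Finally, we read $\mathbf s_k^N$ once for each step to obtain the average of $y_k^t$. The averages at the heads are accumulated directly. Adding these costs proves the proposition. ∎

## C. Proofs of the Lower Bounds

We take $C$ large enough that $d$ exceeds any fixed constant needed below. The terms $o(1)$ tend to zero with $d$, uniformly in the other parameters. Set
$$\delta=d^{-1/4},\qquad\rho=d^{1/16}.$$

### C.1. A family of hard energies

Take a rooted tree with root $o$ and set of other vertices $I$, where $|I|\le d^{1/32}$. For each step $k$, choose a set $\mathcal E_k$ of its edges in which every vertex has degree at most two and the root has degree at most one. Let $0\le\beta\le\mu\le\gamma L/512$, with $\beta\le\gamma\ell$.

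By mollifying piecewise quadratic functions, choose smooth $\psi$ and $\chi$ with second derivatives in $[0,1]$ such that

- $\psi=0$ on $[-\delta,\delta]$, and $|\psi'(u)-u|\le2\delta$;
- $\chi=0$ on $(-\infty,\delta]$, and $\min(u,1)-2\delta\le\chi'(u)\le1$.

For $s\in\mathbb R^I$, with the convention $s_o=1$, define
$$H_k(s)=\mu\sum_{ij\in\mathcal E_k}\psi(s_i-s_j)-\beta\sum_{i\in I}\chi(s_i).$$
The degree conditions give
$$-\beta\,\mathrm{Id}\preceq\nabla^2H_k\preceq4\mu\,\mathrm{Id},\qquad -\tfrac\mu2\|s\|^2\le H_k(s)\le\mu(1+2\|s\|^2),\qquad \|\nabla H_k(s)\|\le\mu(1+4\|s\|).$$

Let $U=(u_i)_{i\in I}$ be a uniformly random orthonormal family in $\mathbb R^d$. To make large queries uninformative, put $V(x)=3\mu(\|x\|^2-\rho^2)$ and
$$F_k(x)=V(x)+\Upsilon\big(H_k(U^\top x)-V(x)\big).$$
Here $\Upsilon$ is smooth and vanishes on $(-\infty,0]$. It satisfies $0\le\Upsilon''\le1/(\mu\rho^2)$, and $\Upsilon'=1$ on $[2\mu\rho^2,\infty)$. The bounds on $H_k$ show that

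- $F_k(x)=V(x)$ when $\|x\|\ge2\rho$;
- $\nabla F_k(x)=U\nabla H_k(U^\top x)$ when $\|x\|\le\rho/2$.

The Hessian of $F_k$ is a convex combination of those of $H_k(U^\top\cdot)$ and $V$, plus a positive semidefinite rank-one term. This term vanishes for $\|x\|\ge2\rho$. Elsewhere its norm is at most $(21\mu\rho)^2/(\mu\rho^2)=441\mu$. Hence
$$-\gamma\ell\,\mathrm{Id}\preceq-\beta\,\mathrm{Id}\preceq\nabla^2F_k\preceq447\mu\,\mathrm{Id}\preceq\gamma L\,\mathrm{Id}.$$

Set $\kappa=\sigma d$ and $E_k(x)=\kappa^2F_k(x/\kappa)/\gamma$. We work with $x_k=X_k/\kappa$, which satisfies
$$x_0=0,\qquad x_{k+1}=x_k-\nabla F_k(x_k)+W_k/d .$$
We have $\|\nabla F_k(x)\|\le1+\|x\|$ and $\|x-\nabla F_k(x)\|\le\max(\|x\|,5\rho)$. Thus $\|x_k\|\le5\rho+\sum_{j<k}\|W_j\|/d$, and
$$\big(\gamma\,\mathbb E\|\nabla E_k(X_k)\|^2\big)^{1/2}\le7\sqrt2\,\rho d\le d^2 .$$
The energies belong to $\mathcal C$ for every $U$.

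**The target trajectory.** Let $P_k$ be the stochastic matrix on $I\cup\{o\}$ that absorbs at $o$, moves along each incident edge of $\mathcal E_k$ with probability $\mu$, and otherwise stays put.

By Markov's inequality, with probability $1-o(1)$ we have $\|W_k\|/d\le\delta$ for all $k$. We work on this event. Put $s^k=U^\top x_k$, with $s_o^k=1$. As long as $\|x_k\|\le\rho/2$, the following hold coordinatewise on $I$:
$$P_ks^k-2\delta\le s^{k+1}\le P_ks^k+1,\qquad s^{k+1}\ge P_ks^k+\beta\min(s^k,1)-2\delta. \tag{14}$$
It follows that $-2k\delta\le s_i^k\le1+k$. The component of $x_k$ orthogonal to $U$ has norm at most $K\delta$. Therefore
$$\|x_k\|\le(K+1)|I|^{1/2}+K\delta\le\rho/2 .$$
By induction, these bounds and (14) hold throughout the trajectory.

### C.2. What an algorithm can discover

Given a run of the algorithm, set $I_0=\varnothing$. Obtain $I_t$ from $I_{t-1}$ by adding every vertex of $I$ joined to $I_{t-1}\cup\{o\}$ by an edge of $\mathcal E_k$, for some step $k$ queried in round $t$.

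**Lemma C.1 (Discovery).** *Let $I^*\subseteq I$. Suppose that, on the event above, $s_i^K\ge\delta$ for every $i\in I^*$. Then an algorithm as in Theorem 4.2 has a run in which $I^*\subseteq I_R$.*

*Proof.* Consider a modified run in which round $t$ is answered as if $u_i=0$ for all $i\notin I_t$. Treat the output as an additional query in round $R+1$.

The queries of round $t$ are determined by the random seed and the vectors $(u_i)_{i\in I_{t-1}}$. Each index set is determined by information already revealed. Conditionally on this information, every remaining $u_i$ is therefore uniform on the unit sphere orthogonal to the revealed vectors. For a query with $\|x\|\le2\rho$ and $i\notin I_{t-1}$, concentration on the sphere gives
$$\mathbb P\big(|\langle u_i,x\rangle|\ge\delta/2\big)\le2\exp\Big(-\frac{(d-|I|)\delta^2}{32\rho^2}\Big)\le2\exp(-d^{3/8}/64).$$
A union bound over the $Q+1$ queries and the $|I|$ vertices shows that, with probability $1-o(1)$, none of these events occurs.

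In that case, every modified answer is correct. If $\|x\|\ge2\rho$, both answers come from $V$. Otherwise, any term of $H_k$ involving a vertex outside $I_t$ involves only vertices outside $I_{t-1}\cup\{o\}$. Their coordinates are smaller than $\delta/2$ in absolute value. The term and its gradient then vanish in both runs, so the runs coincide.

Now consider the set
$$\mathcal A_U=\{x:\ \|x\|\le\rho/2,\ \langle u_i,x\rangle\ge\delta\text{ for all }i\in I^*\}.$$
For every $U$, the target $x_K$ lies in $\mathcal A_U$ with probability $1-o(1)$. The output therefore does so with probability at least $1/2-o(1)$. By the preceding paragraphs, this forces $I^*\subseteq I_R$ except on an event of probability $o(1)$. ∎

### C.3. Proof of Theorem 4.2(a)

Let $I$ consist of all nonempty increasing sequences in $\{0,\dots,K-1\}$ of length at most $D$. The root is the empty sequence, and the parent of a sequence is obtained by deleting its last entry. Then $|I|\le(K+1)^D\le d^{1/32}$.

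Let $\mathcal E_k$ join each sequence ending in $k$ to its parent. This is a matching. Take $\beta=0$ and $\mu=1/(512K)$, which is allowed because $LT\ge1$. The energies are convex.

By (14), $s^K\ge P_{K-1}\cdots P_0\mathbf 1_{\{o\}}-2K\delta$. Consider the walk started at a sequence $i$ that uses $P_{K-1},\dots,P_0$ in this order. It reaches the root if it moves to the parent at each step listed in $i$ and stays put at all other steps. Hence
$$s_i^K\ge\mu^D(1-\mu)^K-2K\delta\ge\tfrac12d^{-1/32}-2K\delta\ge\delta .$$
Lemma C.1 gives a run with $I_R=I$. We count its queries.

In this run, a sequence is discovered strictly after its parent, in a round in which its last entry is queried. For $1\le j\le D$, let $\tau_j(k)$ be the latest discovery round among sequences of length at most $j$ that end in $k$. Then

- step $k$ is queried in round $\tau_j(k)\in\{1,\dots,R\}$;
- $\tau_j(k)$ is nondecreasing in $j$;
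- $\tau_{j+1}(k)>\tau_j(k')$ for all $k'<k$ and $j<D$, because a sequence ending in $k'$ can be extended by $k$.

Fix $j<D$. If $\tau_{j+1}(k)=\tau_j(k)$, the third property shows that $\tau_j(k)$ exceeds all earlier terms of the sequence $\tau_j(\cdot)$. This can happen for at most $R$ values of $k$. Thus $\tau_{j+1}(k)>\tau_j(k)$ for at least $K-R$ values of $k$.

Every step is queried in round $\tau_1(k)$, and each strict increase accounts for a further query to that step. Therefore $Q\ge K+(D-1)(K-R)$. ∎

### C.4. Proof of Theorem 4.2(b)

Take the path $o=0,1,\dots,K+1$, with every edge in every $\mathcal E_k$, and let $\mu=\gamma L/512$. The energy is time-independent, and $I_R\subseteq\{1,\dots,R\}$. By Lemma C.1, it suffices to find a distant vertex $i$ with $s_i^K\ge\delta$. Extend $s^k$ to $\mathbb Z$ by setting it to $1$ for $i\le0$ and to $0$ for $i>K+1$.

**Lemma C.2 (Propagation).** *Let $\mu n\ge1$ and $w=\lceil\sqrt{\mu n}/2\rceil$. Suppose that $0\le j\le k\le K-n$ and $d^{-1/8}\le\alpha\le(1+\beta)^{-n}$. If $s_i^k\ge\alpha$ for all $i\le j$, then*
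$$s_i^{k+n}\ge\alpha(1+\beta)^n/32\qquad\text{for all }i\le j+w .$$

*Proof.* Let $\Pi$ be the transition matrix of the walk on $\mathbb Z$ that moves by $+1$ or $-1$ with probability $\mu/(1+\beta)$ each. We claim that, for $0\le t\le n$,
$$s^{k+t}\ge(1+\beta)^t\big(\alpha\,\Pi^t\mathbf 1_{\{i\le j\}}-2(K+t)\delta\big). \tag{15}$$
For $t=0$, this follows from the hypothesis and $s^k\ge-2K\delta$. The right-hand side is always at most $1$, which handles $i\le0$. For $i>K$, its first term vanishes because $j+t\le K$, so the inequality holds there too. For $1\le i\le K$, the rows of $P_k+\beta\,\mathrm{Id}$ and $(1+\beta)\Pi$ agree. The induction step then follows from the second inequality in (14).

The displacement of the walk after $n$ steps is symmetric and integer-valued. Its variance $v$ satisfies $v\ge\mu n\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. By the Paley–Zygmund inequality, it is at most $-w$ with probability at least $9/128\ge1/16$. Since $4K\delta\le\alpha/32$, taking $t=n$ in (15) proves the lemma. ∎

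We apply the lemma $\nu$ times in succession, starting from $j=0$ at time $K-\nu n$. The condition $j\le k$ is preserved because $w\le n$.

*Case $\ell T<\log d$.* Take $\beta=0$, $\nu=\lfloor(\log d)/1024\rfloor$ and $n=\lfloor K/\nu\rfloor$. Since $K\ge LT\ge\log d$, we have $n\ge K/(2\nu)$ and $\mu n\ge1$. Starting from $\alpha=1$, the level remains at least $32^{-\nu}\ge d^{-1/8}$. Hence $s_{\nu w}^K\ge\delta$, and
$$R\ge\nu w\ge\tfrac12\sqrt{\mu K\nu/2}\ge c\sqrt{LT\log d}.$$

*Case $\ell T\ge\log d$.* Take $\beta=\gamma\ell/512$, $n=\lceil4/\beta\rceil$ and $\nu=\lfloor K/n\rfloor$. Then $32\le(1+\beta)^n\le e^5$, $\mu n\ge4$ and $\nu\ge\beta K/10$. The level $\alpha=e^{-5}$ is preserved by each application of the lemma. Hence
$$R\ge\nu w\ge\frac{\beta K}{10}\sqrt{\frac\mu\beta}=\frac{T\sqrt{L\ell}}{5120}.$$

In both cases, $R\ge c\sqrt{LT(\ell T+\log d)}$ after adjusting $c$. ∎

### C.5. Proof of Corollary 4.3

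For the upper bound, use the better of sequential simulation and Algorithm 2, with each round split into batches of at most $M$ evaluations. Since $\lambda=\Theta(\log d)$ and $\log d\le LT\le K$, Theorem 4.1 gives the stated expression up to a factor $O(\log^2K)$.

For the lower bound, consider an exact sampler with worst-case expected number of rounds $\bar R\le K$. Stop it after $R=\lfloor2\bar R\rfloor$ rounds. By Markov's inequality, its total variation error is at most $1/2$. It makes at most $MR\le\exp(d^{1/4})$ evaluations.

Theorem 4.2(a) shows that either $R\ge K/2$ or $MR\ge DK/2$, where $D\gtrsim\log d/\log K$. Theorem 4.2(b) gives $R\gtrsim\sqrt{LT(\ell T+\log d)}$. Together these imply
$$\bar R\gtrsim\min\Big\{K,\ \frac{K\log d}{M\log K}+\sqrt{LT(\ell T+\log d)}\Big\}.\qquad∎$$
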